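# The Price of an Unknown Budget in Good Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-budget algorithm for good arm identification (GAI) knows when it must answer, whereas an anytime algorithm does not. The doubling trick converts the former into the latter and divides the error exponent by at most 4. Jourdan, Delahaye-Duriez and Réda conjectured that knowing the budget has no effect on the asymptotic rate. We disprove this conjecture and show that the constant 4 is optimal. First, we construct a fixed-budget GAI algorithm and finitely many Bernoulli instances on which every anytime algorithm loses a factor $4-o(1)$ in the worst case, as the number of arms grows. The same holds for $\varepsilon$-best arm identification. Second, we give a conversion that improves on doubling when there are few correct answers. Finally, we show that the conjecture also fails for Gaussian arms: already with two arms, and by a factor of at least $2-o(1)$ with many.

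## 1. Introduction

In good arm identification, an agent samples $K$ unknown distributions, called arms. It must name an arm whose mean exceeds a threshold, or report that there is none. In the *fixed-budget* setting, the number of samples is announced in advance. In the *anytime* setting, the error probability must be small at every time, since the experiment may be cut short or extended.

The standard link between the two settings is the doubling trick, which restarts a fixed-budget algorithm with budgets $1,2,4,\dots$ and reports the last answer obtained. This costs a factor 4 in the error exponent. The method discards past samples and ignores the run in progress, so one might expect a better design to remove the loss. Jourdan et al. (2026), who initiated the study of anytime GAI, conjecture in their Section 3.1 that knowledge of the budget does not matter for the asymptotic rate. They also note the difficulty of making that knowledge appear in an information-theoretic proof.

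We show that the whole factor 4 can be necessary. The lower bound covers all anytime algorithms, including those that keep every sample and randomize.

### 1.1 Problem Statement

Let $\mathcal D$ be a class of 1-sub-Gaussian distributions and $\theta$ a threshold. An instance is a vector $\nu\in\mathcal D^K$ with means $\mu_a\neq\theta$. Its set of correct answers $\mathcal I(\nu)$ is $\{a:\mu_a>\theta\}$ when this set is nonempty, and $\{\emptyset\}$ otherwise. Gaussian arms always have unit variance.

We also consider two related problems. In best arm identification (BAI), the best arm is unique and is the only correct answer. In $\varepsilon$-BAI, $\mathcal I(\nu)=\{a:\mu_a\ge\max_b\mu_b-\varepsilon\}$.

*Identification algorithms.* At each round $t$, an anytime algorithm pulls an arm and then makes a recommendation $\hat a_t$, using its observations and an independent random seed. We write $N_a(t)$ for the number of pulls of arm $a$ up to round $t$. A fixed-budget algorithm is a sequence $(\mathfrak A_T)_{T\ge1}$, where $\mathfrak A_T$ recommends $\hat a_T$ after at most $T$ pulls. For either kind, let

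$$P^{\rm err}_{\nu,\mathfrak A}(t):=\mathbb P_\nu(\hat a_t\notin\mathcal I(\nu)),\qquad E_{\mathfrak A}(\nu):=\liminf_{t\to\infty}\frac1t\log\frac1{P^{\rm err}_{\nu,\mathfrak A}(t)} .$$

The algorithm is *exponentially consistent* if $E_{\mathfrak A}(\nu)>0$ on every instance. No GAI algorithm has the best exponent on all instances (Degenne, 2023; Jourdan et al., 2026). We therefore ask how well the guarantee of an arbitrary fixed-budget algorithm can be reproduced.

**Definition 1.** The *price of an unknown budget* is the infimum of the numbers $\rho\ge1$ with the following property: for every exponentially consistent fixed-budget algorithm $\mathfrak A$, some anytime algorithm $\mathfrak B$ satisfies $E_{\mathfrak B}(\nu)\ge E_{\mathfrak A}(\nu)/\rho$ on all instances. For GAI, we denote it by $\pi_K(\mathcal D)$.

The doubling trick gives $\pi_K(\mathcal D)\le4$. We read the conjecture as the statement $\pi_K(\mathcal D)=1$.

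### 1.2 Contributions

Our main result is that

$$\lim_{K\to\infty}\pi_K(\mathcal D)=4$$

whenever $\theta\in(0,1)$ and $\mathcal D$ contains the Bernoulli distributions (Theorem 3 and Corollary 4 in Section 3). This covers Bernoulli, bounded and sub-Gaussian rewards, and it extends to $\varepsilon$-BAI.

Second, the factor 4 requires many correct answers. With at most $k$ of them, adaptive restarts give a price of at most $2$, $3$ and $3.62$ for $k=1,2,3$ (Theorem 2 in Section 2). The value 2 is attained by BAI with two Bernoulli arms.

Third, we separate the two settings for Gaussian GAI (Section 4). Table 1 collects the bounds.

| Problem | Lower bound | Upper bound [Thm 2] |
|---|---|---|
| GAI and $\varepsilon$-BAI, $\mathcal D\supseteq$ Bernoulli | $4-\mathcal O((\log K)^{-1/6})$ [Cor 4] | $4-2^{1-K}$ |
| GAI, Gaussian | $2-\mathcal O(K^{-1/6})$ [Thm 6] | $4-2^{1-K}$ |
| GAI, Gaussian, $K=2$ | $>1$ [Prop 7] | $3$ |
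| BAI, Bernoulli, $K=2$ | $2$ [Prop 8] | $2$ |

*Table 1: Bounds on the price of an unknown budget.*

### 1.3 Related Works

Kano et al. (2019) study GAI at fixed confidence, and Degenne and Koolen (2019) treat general problems with several correct answers in that setting. Anytime error bounds are given by Jun and Nowak (2016), by Zhao et al. (2023) through doubling, and by Jourdan et al. (2026) for GAI.

The closest positive result is due to Komiyama et al. (2025). For BAI, they attain up to a factor 2 the value of a game that bounds the rate of every fixed-budget algorithm. They also give a practical anytime algorithm within a universal constant of that value. The case $k=1$ of Theorem 2 should be seen as a black-box counterpart of their factor 2. We know of no published lower bound separating anytime from fixed-budget GAI.

Converting an algorithm with a deadline into an interruptible one is the subject of *contract scheduling*. The ratio 4 is due to Russell and Zilberstein (1991), and it is optimal among schedules of independent runs (Zilberstein et al., 2003). In the related online bidding problem, randomization lowers 4 to $e$ (Chrobak et al., 2008). These lower bounds assume that runs share no work, so they do not apply to general bandit algorithms. Lemma 5 extends the bound 4 to the kind of sharing that arises here.

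For regret minimization, Besson and Kaufmann (2018) analyze doubling tricks, and an unknown horizon is known to change the optimal constant with two experts (Luo and Schapire, 2014; Harvey et al., 2020). A similar distinction goes back to weak and strong approachability (Blackwell, 1956).

Our proofs use reward sequences whose law changes over time, as do Simchowitz et al. (2017) and Komiyama et al. (2022). Lemma 12 is related to the stability property of Wang et al. (2024).

## 2. Anytime Conversion with Adaptive Restarts

Consider an identification problem with finitely many answers, at most $k$ of which are correct on any instance. Fix $r>1$, and let

$$\rho_k(r):=r+1+r^{-1}+\dots+r^{1-k},\qquad \rho_k:=\inf_{r>1}\rho_k(r).$$

Then $\rho_1=2$, $\rho_2=3$, $\rho_3<3.62$ and $\rho_k\le\rho_k(2)=4-2^{1-k}$.

*Notation.* Run $n$ has budget $T_n$ and returns the answer $I_n$. Let $W_n=\sum_{j\le n}T_j$. For a set $S$ of answers, let $W_n(S)=\sum_{j\le n}T_j\mathbb 1(I_j\in S)$. Define

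$$M_n:=W_n-\max\{W_n(S):|S|\le k,\ I_n\notin S\}.$$

If $I_n$ is wrong, the runs that erred have total length at least $M_n$. The conversion uses this evidence to decide how long it can wait for the next answer.

> **Algorithm 1: Restart**
>
> Input: a fixed-budget algorithm $\mathfrak A$, $k$ and $r$. Set $T_1=1$. For $n=1,2,\dots$:
> 1. Run $\mathfrak A_{T_n}$ with fresh samples and a fresh seed, and obtain $I_n$.
> 2. Recommend $I_n$ until the next run ends.
> 3. Set $T_{n+1}=\lceil\rho_k(r)M_n\rceil-W_n$.

**Theorem 2.** *Algorithm 1, denoted by $\mathfrak B$, is well defined. Let $c,x>0$. If $P^{\rm err}_{\nu,\mathfrak A}(T)\le ce^{-xT}$ for all $T\ge1$, then*

$$P^{\rm err}_{\nu,\mathfrak B}(t)\le(1+c)^{1+\log_r t}\exp\left(-\frac{xt}{\rho_k(r)}\right)\qquad\text{for all }t\ge1.$$

*Consequently, the price of an unknown budget is at most $\rho_k$.*

The proof is in Appendix B. For GAI and $\varepsilon$-BAI, one can take $k=K$.

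## 3. Lower Bound for All Anytime Algorithms

Fix an integer $s\ge10$, and set

$$\eta=1/s,\qquad q=1+\eta,\qquad J=5s^2,\qquad m=25s^6 .$$

Let $K\ge2^{m+1}$. Assign a distinct arm to each node of a complete binary tree whose root has depth 0 and whose leaves have depth $m$. The remaining arms are called spare.

> **Algorithm 2: TreeGAI**
>
> Input: the budget $T$. Set $n_0=\lfloor\eta T/K\rfloor$ and $n_1=\lfloor(1-\eta)T/m\rfloor$.
> 1. Pull every arm $n_0$ times. Let $\widehat{\mathcal A}$ be the set of arms with empirical mean above $\theta$.
> 2. Start at the root. At an internal node, pull its arm $n_1$ times. Turn right if the mean of these samples is at least $\eta$, and left otherwise. Let $z$ be the leaf reached.
> 3. If $z\in\widehat{\mathcal A}$, recommend $z$. Otherwise recommend any arm of $\widehat{\mathcal A}$, or $\emptyset$ if there is none.

Here and below, the recommendation is arbitrary when the budget is too small for every batch to be nonempty.

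**Theorem 3.** *Let $\theta\in(0,1)$, and let $\mathcal D$ contain the Bernoulli distributions with means in $(0,1)$. TreeGAI is exponentially consistent. Moreover, there are a set $\mathcal M$ of at most $K$ Bernoulli instances and a number $\Gamma\in(0,\infty)$ with the following properties.*

*(i) $E_{\rm TreeGAI}(\nu)\ge\Gamma$ for all $\nu\in\mathcal M$.*

*(ii) For every anytime algorithm $\mathfrak B$ and every positive multiple $t_0$ of $s^J$, there exist $\nu\in\mathcal M$ and $t\in\{t_0,qt_0,\dots,q^Jt_0\}$ such that*

$$P^{\rm err}_{\nu,\mathfrak B}(t)\ge\frac1{(J+1)K}\exp\left(-\frac{\Gamma t}{4(1-\eta)^8}\right).$$

**Corollary 4.** *For such $\theta$ and $\mathcal D$,*

$$4-\mathcal O\big((\log K)^{-1/6}\big)\le\pi_K(\mathcal D)\le4-2^{1-K}.$$

*The same bounds hold for $\varepsilon$-BAI, for every $\varepsilon\in(0,1)$.*

Both results are proven in Appendix C. In Theorem 3, the algorithm $\mathfrak B$ may know $\mathcal M$ and need not be consistent elsewhere. It may even be told that it will be evaluated at one of the $J+1$ listed times, which lie within a factor $e^{5s}$ of each other.

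*Proof sketch.* The instances force an accurate algorithm to recommend a leaf and to justify each turn on the path to it. At time $t$, a left turn at $v$ requires order $t/m$ zeros from arm $v$, and a right turn requires at least one reward equal to 1.

If arm $v$ stops returning zeros, its left subtree can therefore be used only until a deadline. An adversary imposes such deadlines along each recommended path. The algorithm must then pay for each part of a path in advance, in proportion to the last time at which that part is used.

Successive paths may share a prefix, so different depths can be renewed at different times. If these renewals could be staggered freely, averaging over depths would mimic randomized bidding and give the ratio $e$. However, renewing one depth forces the renewal of all greater depths. Lemma 5, proven in Appendix D, shows that this constraint restores the ratio 4.

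**Lemma 5.** *Let $\Pi_1,\dots,\Pi_d$ be partitions of $\{0,\dots,J\}$ such that $\Pi_{i+1}$ refines $\Pi_i$. Define*

$$C_j:=\frac1d\sum_{i=1}^d\ \sum_{B\in\Pi_i:\ \min B\le j}q^{\max B}.$$

*Then $C_j>4(1-\eta)^2q^j$ for some $j\in\{0,\dots,J\}$.*

## 4. Lower Bounds for Gaussian Arms and for Two Arms

Jourdan et al. (2026) observe that a GAI algorithm needs two sampling modes: verifying a promising arm, and searching among all arms. A fixed-budget algorithm can commit to one mode. An anytime algorithm must have done the work of both at the moment when its recommendation changes to $\emptyset$.

**Theorem 6.** *For Gaussian arms, every integer $s\ge10$ and every $K\ge8s^6$, we have $\pi_K(\mathcal D)\ge2-11/s$.*

A strict separation needs neither many arms nor extreme means.

**Proposition 7.** *Consider two Gaussian arms with $\theta=0$, and the class $\mathcal C=\{|\mu_1|\ge1,\ |\mu_2|\ge\sqrt2\}$. Some exponentially consistent fixed-budget GAI algorithm has exponent at least $1/2$ throughout $\mathcal C$. Every anytime algorithm has exponent at most $0.499$ on some instance of $\mathcal C$.*

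Finally, Theorem 2 is tight when the correct answer is unique.

**Proposition 8.** *For BAI with two Bernoulli arms, the price of an unknown budget is exactly 2.*

These three results are proven in Appendix E.

## 5. Perspectives

No general conversion from fixed-budget to anytime identification can improve on the constant 4 of the doubling trick. For problems with a unique correct answer, the optimal general constant is 2.

These are worst-case statements. TreeGAI is built for the lower bound, which uses very many arms and means close to 0 or 1. The result does not imply that doubling is the best way to convert a particular algorithm, such as Sequential Halving.

We have not determined the price for Gaussian GAI, which lies between $2-o(1)$ and 4. We also do not know whether $\rho_k$ is optimal for a fixed $k\ge2$.

## Appendix A. Outline

- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3 and Corollary 4, using Lemma 5.
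- Appendix D proves Lemma 5.
- Appendix E proves Theorem 6 and Propositions 7 and 8.

## Appendix B. Analysis of Restart: Proof of Theorem 2

Write $\rho=\rho_k(r)$.

*Growth of the evidence.* We show by induction that $T_{n+1}\ge1$ and $M_{n+1}\ge rM_n$. We have $M_1=1$. Suppose that runs $1,\dots,n$ are defined and that $M_j\le r^{j-n}M_n$ for $j\le n$.

If answer $i$ was last returned by run $j\le n$, then $W_n(\{i\})=W_j(\{i\})\le M_j$. Distinct answers have distinct last runs. Hence, for $|S|\le k$,

$$W_n(S)\le(\rho-r)M_n,\qquad\text{and}\qquad W_n(S)\le\frac{\rho-r}{r}M_n\quad\text{if }I_n\notin S. \tag{1}$$

The second inequality gives $W_n\le\rho M_n/r<\rho M_n$, so $T_{n+1}\ge1$. If $I_{n+1}\notin S$, then $W_{n+1}(S)=W_n(S)$. The first inequality therefore gives

$$M_{n+1}\ge\rho M_n-(\rho-r)M_n=rM_n .$$

*Probability of error.* Let $F_n=\sum_{j\le n}T_j\mathbb 1(I_j\notin\mathcal I(\nu))$. The earlier runs determine $T_j$, and run $j$ uses fresh samples. The conditional expectation of $e^{x(F_j-F_{j-1})}$ is thus at most $1+c$, and $\mathbb E_\nu[e^{xF_n}]\le(1+c)^n$ for every deterministic $n$.

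Fix $t$, and let $n$ be the random index with $W_n\le t<W_{n+1}$. Since $W_{n+1}=\lceil\rho M_n\rceil$, we have $t<\rho M_n$. Since $r^{n-1}\le M_n\le t$, we have $n\le n_t:=\lfloor1+\log_rt\rfloor$.

If $I_n$ is wrong, taking $S=\mathcal I(\nu)$ in the definition of $M_n$ gives $F_{n_t}\ge F_n\ge M_n>t/\rho$. Markov's inequality yields the stated bound.

Every $x\in(0,E_{\mathfrak A}(\nu))$ admits a finite constant $c$, and Algorithm 1 depends on neither. Hence $E_{\mathfrak B}(\nu)\ge E_{\mathfrak A}(\nu)/\rho$ on all instances. Taking the infimum over $r$ concludes the proof. ∎

## Appendix C. Analysis of TreeGAI: Proof of Theorem 3

*Proof strategy.* We define $\mathcal M$ and prove (i). We then show that one reward sequence ending in an unjustified recommendation gives a lower bound on the error probability. Finally, we construct such a sequence against every deterministic algorithm and average over the seed.

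### C.1 The Instances

Set

$$p=\frac\theta2,\qquad\Lambda=4sm\log\frac2{\theta(1-\theta)},\qquad\Gamma=\frac{(1-\eta)^3\Lambda}m .$$

Let $\xi\in(0,e^{-\Lambda})$ be a number chosen in Appendix C.2. We have $p<1/2$ and

$$\xi<p<\theta<1-e^{-\Lambda}<1-\xi .$$

The set $\mathcal M$ consists of the following $2^{m+1}-1$ Bernoulli instances.

- In $\nu^\star$, the leaves have mean $1-\xi$ and all other arms have mean $p$.
- For an internal node $v$, the instance $\nu^{v,\rm L}$ is obtained from $\nu^\star$ by giving mean $1-e^{-\Lambda}$ to arm $v$, and mean $p$ to the leaves of its left subtree.
- For an internal node $v$, the instance $\nu^{v,\rm R}$ is obtained from $\nu^\star$ by giving mean $\xi$ to arm $v$, and mean $p$ to the leaves of its right subtree.

### C.2 Fixed-budget Guarantees

On any instance, TreeGAI is correct when $\widehat{\mathcal A}$ is the set of good arms. Its error probability is therefore at most $K\exp(-n_0\min_a(\mu_a-\theta)^2/2)$, which proves exponential consistency.

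Among $n$ independent events of probability $y$, at least $\alpha n$ occur with probability at most $(2y^\alpha)^n$, by a union bound over subsets. On an instance of $\mathcal M$, an error requires one of three events.

1. A leaf of mean $1-\xi$ is missing from $\widehat{\mathcal A}$. This has probability at most $K(2\xi^{1-\theta})^{n_0}$.
2. The instance is $\nu^{v,\rm R}$ and the walk turns right at $v$. This has probability at most $(2\xi^\eta)^{n_1}$.
3. The instance is $\nu^{v,\rm L}$ and the walk turns left at $v$. This has probability at most $(2e^{-(1-\eta)\Lambda})^{n_1}$.

Choose $\xi$ small enough that the first two bounds have exponent at least $\Gamma$. Since $\log2\le\eta(1-\eta)\Lambda$, the third has exponent

$$\frac{1-\eta}m\big((1-\eta)\Lambda-\log2\big)\ge\Gamma .$$

This proves (i).

### C.3 Uncertified Recommendations Cause Errors

Fix a deterministic anytime algorithm $\mathfrak B$. A sequence of rewards determines its pulls and its recommendations. Call a sequence in $\{0,1\}^t$ *admissible* if every pull of a leaf returns 1. Let $Z_v(t)$ be the number of zeros returned by arm $v$ up to time $t$.

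For $\ell>0$, say that $\hat a_t$ is *$\ell$-certified* if it is a leaf and every internal node $v$ on the path to it satisfies the following:

- if the path turns left at $v$, then $Z_v(t)\ge\ell$;
- if the path turns right at $v$, then arm $v$ has returned a 1 by time $t$.

**Lemma 9.** *If $\hat a_t$ is not $\ell$-certified on some admissible sequence, then $P^{\rm err}_{\nu,\mathfrak B}(t)\ge p^te^{-\Lambda\ell}$ for some $\nu\in\mathcal M$.*

*Proof.* The probability of the sequence is the product of the probabilities of its rewards. On every instance of $\mathcal M$, a leaf returns 1 with probability at least $p$. An arm of mean $p$ returns either value with probability at least $p$.

**Case 1:** $\hat a_t$ is not a leaf. It is then wrong on $\nu^\star$, under which the sequence has probability at least $p^t$.

**Case 2:** the path turns right at a node $v$ that has returned no 1. Then $\hat a_t$ is wrong on $\nu^{v,\rm R}$. Each zero of arm $v$ has probability $1-\xi\ge p$, so the sequence has probability at least $p^t$.

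**Case 3:** the path turns left at a node $v$ with $Z_v(t)<\ell$. Then $\hat a_t$ is wrong on $\nu^{v,\rm L}$. Each zero of arm $v$ has probability $e^{-\Lambda}$, and every other reward has probability at least $p$. The sequence has probability at least $p^te^{-\Lambda\ell}$. ∎

### C.4 Forcing an Uncertified Recommendation

For $0\le j\le J$, let $t_j=q^jt_0$, which is an integer, and let

$$\ell_j=\frac{t_j}{4(1-\eta)^4m}.$$

**Lemma 10.** *For every deterministic anytime algorithm, there are $j\le J$ and an admissible sequence on which $\hat a_{t_j}$ is not $\ell_j$-certified.*

*Proof.* Suppose otherwise. Let $h=sJ=5s^3$, so that $m=h^2$ and $h-J=(1-\eta)h$. For $1\le i\le h$, *layer* $i$ consists of the nodes of depths $(i-1)h,\dots,ih-1$.

*The adversary.* Leaves and spare arms always return 1. Internal arms are initially *open*, and an open arm returns 0. Once *closed*, an arm returns 1 forever.

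At time $t_j$, the adversary observes the recommendation $z_j=\hat a_{t_j}$, which is $\ell_j$-certified by assumption. Let $V_{ij}$ be the set of nodes of layer $i$ at which the path to $z_j$ turns left. In each layer $i$, the adversary selects

$$v_{ij}\in\operatorname*{arg\,min}_{v\in V_{ij}}Z_v(t_j)$$

and closes this arm if it is still open.

Before this step, each layer contains at most $J$ closed arms. A certified path turns right only at closed arms. Hence $|V_{ij}|\ge h-J>0$, and the adversary is well defined.

*Each part of a path is paid for in advance.* For $0\le i\le h$, let $\Pi_i$ be the partition of $\{0,\dots,J\}$ according to the node of depth $ih$ on the path to $z_j$. Each partition refines the previous one.

Let $i\ge1$ and $B\in\Pi_i$, and write $j=\min B$ and $j'=\max B$. The paths to $z_j$ and $z_{j'}$ agree down to depth $ih$, so both turn left at $v_{ij}$. This arm returns no zero after time $t_j$. Therefore

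$$\forall v\in V_{ij},\qquad N_v(t_j)\ge Z_v(t_j)\ge Z_{v_{ij}}(t_j)=Z_{v_{ij}}(t_{j'})\ge\ell_0\,q^{\max B}. \tag{2}$$

*Counting the pulls.* Call layer $i$ *clean* if $\Pi_i=\Pi_{i-1}$. The number of blocks starts at 1 and never exceeds $J+1$, so the number $d$ of clean layers is at least $h-J$.

In a clean layer $i$, distinct blocks correspond to distinct nodes of depth $(i-1)h$. The sets $V_{i,\min B}$, for $i$ clean and $B\in\Pi_i$, are thus pairwise disjoint.

Let $C_j$ be the quantity of Lemma 5 for the partitions of the clean layers. Summing (2) over the blocks with $\min B\le j$ gives

$$t_j\ge(h-J)\,d\,\ell_0C_j\ge(1-\eta)^2m\,\ell_0C_j=\frac{t_0C_j}{4(1-\eta)^2}.$$

Hence $C_j\le4(1-\eta)^2q^j$ for all $j$, which contradicts Lemma 5. ∎

*Conclusion.* Let $G=\Gamma/(4(1-\eta)^8)$. Since $\log(1/p)\le\eta\Lambda/(4m)$,

$$\log\frac1p+\frac{\Lambda\ell_j}{t_j}\le\frac{(1+\eta)\Lambda}{4(1-\eta)^4m}\le G .$$

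By Lemmas 9 and 10, every deterministic anytime algorithm satisfies

$$\sum_{j=0}^J\sum_{\nu\in\mathcal M}e^{Gt_j}P^{\rm err}_{\nu,\mathfrak B}(t_j)\ge1 .$$

For a randomized algorithm, this inequality holds conditionally on the seed, and hence also after averaging. One of the at most $(J+1)K$ terms is then at least $1/((J+1)K)$. This proves (ii). ∎

### C.5 Proof of Corollary 4

The upper bound is Theorem 2 with $k=K$ and $r=2$.

For the lower bound, let $t_0\to\infty$ in Theorem 3(ii). Some $\nu\in\mathcal M$ occurs infinitely often, and it satisfies

$$E_{\mathfrak B}(\nu)\le\frac{\Gamma}{4(1-\eta)^8},\qquad E_{\rm TreeGAI}(\nu)\ge\Gamma .$$

Hence $\pi_K(\mathcal D)\ge4(1-\eta)^8\ge4-32/s$. For large $K$, take the largest $s$ with $25s^6+1\le\log_2K$.

For $\varepsilon$-BAI, use the same instances with $\theta=1-\varepsilon$. Their largest mean is $1-\xi$, and $1-\xi-\varepsilon=\theta-\xi\in(p,\theta)$. Their correct answers are therefore the same as in GAI, so (ii) is unchanged.

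In TreeGAI, redefine $\widehat{\mathcal A}$ as the set of arms whose empirical mean in step 1 is within $\varepsilon/2$ of the largest. On any instance, all these arms are correct when every mean is estimated within $\varepsilon/4$. This gives exponential consistency. In Appendix C.2, the bound on the first event becomes $K(2\xi^{\varepsilon/2})^{n_0}$, so (i) holds for small $\xi$. ∎

## Appendix D. Nested Schedules: Proof of Lemma 5

Suppose that $C_j\le4(1-\eta)^2q^j$ for all $j$. Since $(1-\eta)q\le1$, this implies

$$C_j\le4(1-\eta)q^{j-1}\qquad(0\le j\le J). \tag{3}$$

*Reduction to intervals.* We process $i=d,d-1,\dots,1$ and turn the blocks of $\Pi_i$ into intervals without increasing any $C_j$. Suppose that $\Pi_{i+1},\dots,\Pi_d$ already consist of intervals.

Set $u_0=-1$. While $u_{n-1}<J$, let $U_n$ be the block of $\Pi_i$ containing $u_{n-1}+1$, and define

$$u_n=\max U_n,\qquad U'_n=\{u_{n-1}+1,\dots,u_n\}.$$

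The blocks $U_n$ are distinct, and the intervals $U'_n$ partition $\{0,\dots,J\}$. For each $i'\le i$, replace every block $B\in\Pi_{i'}$ by

$$B'=\bigcup_{n:\ U_n\subseteq B}U'_n,$$

and delete the empty sets. This yields nested partitions, and the new $\Pi_i$ is $\{U'_n\}_n$.

Each $u_n$ is the right endpoint of an interval of $\Pi_{i+1}$ when $i<d$, so $\Pi_{i+1}$ still refines $\Pi_i$. Moreover, $U'_n\subseteq[\min U_n,\max U_n]$, so $\min B'\ge\min B$ and $\max B'\le\max B$. No $C_j$ increases. We may therefore assume that all blocks are intervals and that (3) holds.

*Expired blocks.* Let $b_i(j)=q^{\max B}$, where $B$ is the block of $\Pi_i$ containing $j$. By nestedness, $b_i(j)$ is nonincreasing in $i$. Define

$$A_j=\frac1d\sum_{i=1}^d\ \sum_{B\in\Pi_i:\ \max B<j}q^{\max B},\qquad\text{so that}\qquad C_j-A_j=\frac1d\sum_{i=1}^db_i(j).$$

Let $j_0$ be the least index with $q^{j_0}>8$. Since $q^s>2.5$, we have $j_0\le3s\le J$.

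As $C_0\le4$, at least half of the indices $i$ satisfy $b_i(0)\le8$. The corresponding blocks end before $j_0$. Together with (3), this gives

$$A_{j_0}\ge\tfrac12,\qquad C_{j_0}\le32. \tag{4}$$

*A monotone potential.* Fix $j$ with $j_0\le j<J$. Let $S$ be the set of indices $i$ for which a block of $\Pi_i$ ends at $j$. Then

$$A_{j+1}-A_j=\frac{|S|}dq^j,\qquad C_{j+1}-C_j=\frac1d\sum_{i\in S}b_i(j+1).$$

By nestedness, $S$ is a final segment of $\{1,\dots,d\}$, possibly empty. It thus indexes the $|S|$ smallest values of $b_i(j+1)$, and

$$C_{j+1}-C_j\le\frac{|S|}d(C_{j+1}-A_{j+1})=\frac{(A_{j+1}-A_j)(C_{j+1}-A_{j+1})}{q^j}.$$

By (3), $q^{-j}\le4(1-\eta)/C_{j+1}$. We also have $4A_{j+1}(C_{j+1}-A_{j+1})\le C_{j+1}^2$. Combining these inequalities gives

$$1-\frac{C_j}{C_{j+1}}\le(1-\eta)\left(1-\frac{A_j}{A_{j+1}}\right).$$

By concavity of $y\mapsto y^{1-\eta}$,

$$\frac{C_j}{C_{j+1}}\ge\eta+(1-\eta)\frac{A_j}{A_{j+1}}\ge\left(\frac{A_j}{A_{j+1}}\right)^{1-\eta}.$$

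Hence $C_j/A_j^{1-\eta}$ is nonincreasing for $j\ge j_0$.

*Conclusion.* Using $C_J\ge q^J$, $A_J\le C_J$ and (4), we obtain

$$q^{\eta J}\le C_J^\eta\le\frac{C_J}{A_J^{1-\eta}}\le\frac{C_{j_0}}{A_{j_0}^{1-\eta}}\le64 .$$

However, $q^{\eta J}=q^{5s}>2.5^5>64$, which is a contradiction. ∎

## Appendix E. Lower Bounds from a Change of Recommendation

### E.1 Change of Measure

In this subsection, the instances are either all Gaussian or all Bernoulli with means in $(0,1)$. Fix an anytime algorithm $\mathfrak B$ and two instances $\lambda,\lambda'$.

Let $\mathbb Q_u$ be the law of the interaction when rewards come from $\lambda$ in the first $u$ rounds and from $\lambda'$ afterwards. For $t\ge u$, define

$$D_t(\nu)=\sum_a\Big(N_a(u)\,\mathrm{KL}(\lambda_a,\nu_a)+\big(N_a(t)-N_a(u)\big)\mathrm{KL}(\lambda'_a,\nu_a)\Big).$$

**Lemma 11.** *Let $x<E_{\mathfrak B}(\nu)$ be a real number. With $\mathbb Q_u$-probability tending to 1 as $u\to\infty$, every $t\ge u$ with $\hat a_t\notin\mathcal I(\nu)$ satisfies $D_t(\nu)\ge xt$.*

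*Proof.* Choose $\delta>0$ with $x+2\delta<E_{\mathfrak B}(\nu)$. Let $L_t$ be the log-likelihood ratio of $\mathbb Q_u$ to $\mathbb P_\nu$ after $t$ rounds. For all large $t$, uniformly in $u$,

$$\mathbb Q_u\big(\hat a_t\notin\mathcal I(\nu),\ L_t\le(x+\delta)t\big)\le e^{(x+\delta)t}P^{\rm err}_{\nu,\mathfrak B}(t)\le e^{-\delta t}.$$

Under $\mathbb Q_u$, the difference $L_t-D_t(\nu)$ is a sum of $t$ martingale increments. They are conditionally $\sigma$-sub-Gaussian for some $\sigma>0$ independent of $u$. Hence

$$\mathbb Q_u\big(L_t-D_t(\nu)\ge\delta t\big)\le e^{-\delta^2t/(2\sigma^2)}.$$

Summing both bounds over $t\ge u$ proves the claim. ∎

**Lemma 12.** *Let $i$ be an answer that is never correct together with another answer. Suppose that $i\notin\mathcal I(\lambda)$, $i\in\mathcal I(\lambda')$, and that $\mathfrak B$ has positive exponents on $\lambda$ and $\lambda'$. For every finite set $\mathcal M$ of instances, there is a probability vector $w$ such that*

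$$\forall\nu\in\mathcal M,\qquad E_{\mathfrak B}(\nu)\le\sum_aw_a\max\{\mathrm{KL}(\lambda_a,\nu_a),\mathrm{KL}(\lambda'_a,\nu_a)\}.$$

*Proof.* We have $\mathbb Q_u(\hat a_u\ne i)\to1$. By the Borel–Cantelli lemma, $\hat a_t=i$ for all large $t$, almost surely under $\mathbb P_{\lambda'}$. The same holds under $\mathbb Q_u$, which is absolutely continuous with respect to $\mathbb P_{\lambda'}$ because it changes only the first $u$ rounds.

With probability tending to 1, there is therefore a time $\tau\ge u$ with $\hat a_\tau\ne i$ and $\hat a_{\tau+1}=i$. On every instance, at least one of these two recommendations is wrong.

Fix real numbers $x_\nu<E_{\mathfrak B}(\nu)$. By Lemma 11, for large $u$ some realization satisfies $D_{\tau+1}(\nu)\ge x_\nu\tau$ for all $\nu\in\mathcal M$. For $w_a=N_a(\tau+1)/(\tau+1)$, the sum in the statement is then at least $x_\nu\tau/(\tau+1)$. Let $u\to\infty$ and then $x_\nu\uparrow E_{\mathfrak B}(\nu)$, using compactness of the simplex. ∎

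### E.2 Proof of Theorem 6

By translation, take $\theta=0$. Let $\eta=1/s$, $Y=2s^2$ and $\beta=(1-3\eta)(1-\eta)^2$. In the following algorithm $\mathfrak A$, each empirical mean uses only the latest batch.

1. Pull every arm $\lfloor\eta T/K\rfloor$ times. If some arm has a positive empirical mean, choose such an arm $c$ and go to step 2. Otherwise go to step 3.
2. Pull $c$ for $\lfloor\eta T\rfloor$ rounds. If its mean is below $-\eta$, go to step 3. Otherwise pull it for $\lfloor(1-3\eta)T\rfloor$ more rounds and stop. Recommend $c$ if this last mean is at least $-\eta$, and $\emptyset$ otherwise.
3. Pull every arm $\lfloor(1-3\eta)T/K\rfloor$ times, and keep the $s^2$ arms with the largest means. Pull each kept arm $\lfloor\eta^3T\rfloor$ times. Recommend one whose mean is at least $Y/2$, or $\emptyset$ if there is none.

This uses at most $T$ samples. On any instance, step 1 finds all signs correctly except with exponentially small probability. A good arm then fails a test of step 2, or a bad arm passes the last test of step 3, with exponentially small probability. Thus $\mathfrak A$ is exponentially consistent.

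*Fixed-budget guarantees.* Let $\nu^\emptyset$ have all means equal to $-1$. An error in step 2 has exponent at least $\beta/2$. An error in step 3 has exponent at least $\eta^3Y^2/8\ge1/2$. Hence $E_{\mathfrak A}(\nu^\emptyset)\ge\beta/2$.

Fix $\gamma\in(0,1)$. For $b\ge2$, let $\nu^b$ have mean $\gamma$ on arm 1, mean $Y$ on arm $b$, and mean $-1$ elsewhere. An error on $\nu^b$ requires one of the following events.

- In step 2, a bad arm passes the first test or a good arm fails the second. The exponent is at least $\eta^2/4$.
- In the first batch of step 3, arm $b$ has mean below $\eta Y$. The exponent is at least $\beta Y^2/(2K)$.
- In that batch, at least $s^2-1$ bad arms have mean at least $\eta Y$. The exponent is at least $(s^2-1)(1-3\eta)\eta^2Y^2/(2K)\ge\beta Y^2/(2K)$.
- In the last test, arm $b$ fails or a bad arm passes. The exponent is at least $1/2$.

Since $K\ge8s^6$, we have $Y^2/(2K)\le\eta^2/4$. Hence $E_{\mathfrak A}(\nu^b)\ge\beta Y^2/(2K)$.

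*Anytime lower bound.* Suppose that $E_{\mathfrak B}\ge E_{\mathfrak A}/\rho$ on all instances. Apply Lemma 12 with $i=\emptyset$, where $\lambda$ and $\lambda'$ have means $(\gamma,-1,\dots,-1)$ and $(-\gamma,-1,\dots,-1)$. We obtain

$$\frac\beta{2\rho}\le\frac{w_1(1+\gamma)^2}2,\qquad\frac{\beta Y^2}{2K\rho}\le2\gamma^2+\frac{w_b(Y+1)^2}2\quad(b\ge2).$$

The weights sum to 1, and $\mathfrak A$ does not depend on $\gamma$. Letting $\gamma\to0$ gives

$$\rho\ge\beta\left(1+\frac{K-1}K\cdot\frac{Y^2}{(Y+1)^2}\right)\ge(1-5\eta)(2-\eta)\ge2-11\eta .\qquad∎$$

### E.3 Proof of Proposition 7

*Fixed-budget guarantees.* We use a triangular stopping boundary, as in Anderson (1960). Let $S_n$ be the sum of the first $n$ rewards of arm 1. Pull arm 1 until

$$\tau=\min\{n\ge1:|S_n|\ge(T-n)/2\}\le T,$$

and pull arm 2 in the remaining rounds. Recommend an arm whose sum of rewards is positive, or $\emptyset$ if there is none.

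For any $\delta>0$, we have $\max_{n\le T}|S_n-n\mu_1|\le\delta T$ except with exponentially small probability. For small $\delta$ and large $T$, this event implies that $S_\tau$ has the correct sign and that $\tau/T$ is close to $1/(1+2|\mu_1|)<1$. Arm 2 then receives linearly many samples, so the algorithm is exponentially consistent.

On $\mathcal C$, we bound the probability of estimating either sign wrongly. By symmetry, assume $\mu_1\ge1$. Then $e^{n/2-S_n}$ is a nonnegative supermartingale. A wrong sign for arm 1 requires it to reach $e^{T/2}$, which has probability at most $e^{-T/2}$. Markov's inequality also gives

$$\mathbb P_\nu(\tau>n)\le\mathbb P_\nu\big(S_n<(T-n)/2\big)\le e^{T/2-n}.$$

Given $\tau$, the sign of arm 2 is wrong with probability at most $e^{-(T-\tau)}$. The error probability is therefore at most

$$e^{-T/2}+\sum_{n=1}^Te^{n-T}e^{T/2-n+1}=(1+eT)e^{-T/2}.$$

*Anytime lower bound.* Let $\nu^\emptyset,\nu^1,\nu^2$ have means $(-1,-\sqrt2)$, $(1,-\sqrt2)$ and $(-1,\sqrt2)$. Suppose that $\mathfrak B$ has exponent above $x=0.499$ on all three.

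Let $\lambda$ and $\lambda'$ have means $(-1/14,-\sqrt2)$ and $(1/14,-\sqrt2)$. For a large multiple $u$ of 500, take a realization on which the conclusion of Lemma 11 holds for all three instances.

We have $D_u(\nu^\emptyset)\le\frac{169}{392}u<xu$, so $\hat a_u=\emptyset$. This answer is wrong on $\nu^2$. Hence

$$\tfrac{169}{392}N_1(u)+4\big(u-N_1(u)\big)\ge xu,$$

which gives $N_1(u)\le0.982u$. At time $t=1.982u$, it follows that

$$\max\{D_t(\nu^\emptyset),D_t(\nu^1)\}\le0.982u\cdot\frac{169+225}{392}<0.988u<xt .$$

Thus $\hat a_t$ is correct on both $\nu^\emptyset$ and $\nu^1$, which is impossible. ∎

### E.4 Proof of Proposition 8

The upper bound is Theorem 2 with $k=1$. For the lower bound, fix $\eta\in(0,1/4)$, and write $\mathrm{kl}$ for the Bernoulli divergence.

The algorithm $\mathfrak A$ pulls each arm $\lfloor\eta T\rfloor$ times and selects an empirical leader $c$, with empirical mean $\hat\mu_c$. It then pulls $c$ another $\lfloor(1-2\eta)T\rfloor$ times. It recommends $c$ if the mean of this new batch is at least $\hat\mu_c-\eta$, and the other arm otherwise. By Hoeffding's inequality, it is exponentially consistent.

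Let $\nu^1$ and $\nu^2$ have means $(1-\xi,1/2)$ and $(1/2,1-\xi)$. The event that some batch of the best arm has mean below $1-\eta$ has an exponent tending to infinity as $\xi\to0$. Outside this event, an error requires the other arm to be the leader and its second batch to have mean at least $1-2\eta$. For small $\xi$, Chernoff's bound gives

$$\min\{E_{\mathfrak A}(\nu^1),E_{\mathfrak A}(\nu^2)\}\ge(1-2\eta)\,\mathrm{kl}(1-2\eta,1/2).$$

Suppose that $E_{\mathfrak B}\ge E_{\mathfrak A}/\rho$ on all instances. Apply Lemma 12 with $i=2$, where $\lambda$ and $\lambda'$ have means $(1-\xi,1-2\xi)$ and $(1-2\xi,1-\xi)$. Since $\mathrm{kl}(\cdot,1/2)\le\log2$,

$$E_{\mathfrak B}(\nu^1)+E_{\mathfrak B}(\nu^2)\le\log2+\mathrm{kl}(1-2\xi,1-\xi).$$

Letting $\xi\to0$ gives

$$\rho\ge\frac{2(1-2\eta)\,\mathrm{kl}(1-2\eta,1/2)}{\log2},$$

which tends to 2 as $\eta\to0$. ∎

## References

- T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics*, 1960.
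- L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
- R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.
- M. Jourdan, A. Delahaye-Duriez and C. Réda. An anytime algorithm for good arm identification. *JMLR*, 27, 2026. arXiv:2310.10359.
- K.-S. Jun and R. Nowak. Anytime exploration for multi-armed bandits using confidence information. *ICML*, 2016.
- H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura and M. Sugiyama. Good arm identification via bandit feedback. *Machine Learning*, 2019.
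- J. Komiyama, K. Jang and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
- J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
- H. Luo and R. E. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.
- S. J. Russell and S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.
- M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- P.-A. Wang, K. Ariu and A. Proutiere. On universally optimal algorithms for A/B testing. *ICML*, 2024.
- Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.
- S. Zilberstein, F. Charpillet and P. Chassaing. Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence*, 2003.
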